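# WHEN FINITE MEMORY SUFFICES IN SEQUENTIAL DECISION PROBLEMS WITH SHIFT-INVARIANT REWARDS AND FINITELY MANY OUTCOMES

Claude

*Autonomous unpublished manuscript*

Consider denumerable state decision problems with finitely many actions at each state, in which every transition yields one of finitely many outcomes. Let the reward be a bounded Borel function of the outcome sequence which is unchanged when initial terms are deleted. We determine the rewards for which nonrandomized finite-memory policies come arbitrarily close to optimal in every such problem. The size of the memory and the rule for updating it may depend on the problem and on the accuracy required. The condition is that the reward equal the supremum of the countably many lower bounds which finite automata can certify. The worst loss from using finite memory lies between one third of the largest gap in this equality and the whole gap. Randomizing with probabilities bounded away from zero does not change these conclusions.

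**1. Introduction.** Rolph and Strauch [11] let the reward in a denumerable decision problem be an arbitrary function of the path up to a terminating event. Under a second moment bound, they show that a countable set of policies does as well as the set of all stationary policies. They caution that nonstationary policies may do better still. This does not happen for discounted or bounded positive rewards ([1], [10]), but it does for rewards which depend only on long-run behavior. A natural remedy is to let the decisionmaker keep a finite record of the past. We ask for which long-run rewards this remedy always works.

We take finite action sets, a finite set of outcomes, and a bounded Borel reward $v$ on outcome sequences. With $v$ we associate a smaller reward $v^\circ$, the best lower bound for $v$ which finite automata can certify. One countable list of finite memories, fixed in advance, always comes arbitrarily close to securing the optimal value for $v^\circ$ (Theorem 1).

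The main result (Theorem 2) is a converse for shift-invariant $v$. If $v$ exceeds $v^\circ$ at even one sequence, there is a single problem in which nonrandomized policies of every finite memory size fall short by a fixed amount. When $v$ is the indicator of an event, the event can be made nearly certain in such a problem, while all these policies give it probability zero (Corollary 2). The converse also covers randomization with probabilities bounded away from zero. For unrestricted randomization we prove it only when the gap occurs at a recurrent sequence; the remaining case is not settled here.

Earlier work on memory in denumerable problems treats particular rewards. Kiefer, Mayr, Shirmohammadi and Wojtczak [6] settle the parity objectives, and Mayr and Munday ([8], [9]) treat mean, total, $\limsup$ and $\liminf$ payoffs. General characterizations are known for games on infinite graphs without chance moves ([4], [2], [3]). The closest is that of Bouyer, Randour and Vandenhove [2]. They show that an objective is $\omega$-regular if both players can always play optimally with one fixed finite memory which reads only outcomes. Our hypothesis concerns one player, puts no common bound on his memory, and lets the memory read the states of the problem. It therefore does not supply an automaton, and the main task is to construct one.

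**2. Results.** Fix a finite set $C$ of outcomes, also called *letters*. A *problem* consists of a countable state set $S$, an initial state, a finite nonempty set of actions at each state, and probabilities $q(c,s'\mid s,a)$ for the outcome $c$ and the next state $s'$. A policy $\pi$ may use the whole history and may randomize. A *reward* is a bounded Borel function $v$ of the outcome sequence $x=x_1x_2\cdots$. It is *shift-invariant* if $v(cx)=v(x)$ for all $c$ and $x$.

A policy has *memory $M$* if it operates as follows. It keeps a value $m\in\{1,\dots,M\}$, and draws its action from a distribution depending only on $(s,m)$. After the transition it draws a new value from a distribution depending only on $(m,s,a,c,s')$. We distinguish three classes:

- $F_2$ consists of all policies with memory $M$ for some finite $M$.
- $F_1$ consists of the policies in $F_2$ for which the positive probabilities in these distributions are bounded away from zero.
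- $F_0$ consists of the nonrandomized policies in $F_2$.

The stationary policies of [11] are the members of $F_0$ with $M=1$. The worst loss from using $F_j$ is

$$L_j=\sup_{\text{problems}}\Big[\sup_\pi E_\pi(v)-\sup_{\pi\in F_j}E_\pi(v)\Big].$$

Thus $L_2\le L_1\le L_0$. We say that *finite memory suffices* for $v$ if $L_0=0$.

An *automaton* $\Gamma$ is a finite nonempty directed graph whose edges are labeled by letters. It *reads* a finite or infinite word if that word labels a path, starting at any vertex. By König's lemma, $\Gamma$ reads an infinite sequence if it reads all its initial segments. The *end set* of a finite word is the set of vertices at which paths with that label end. It can be updated one letter at a time.

For a finite word $u$ put $\alpha(u,\Gamma)=\inf\{v(uy):\Gamma\text{ reads the infinite sequence }y\}$, an empty infimum being $\sup v$. Define

$$v^\circ(x)=\sup\{\alpha(u,\Gamma): x=uy\text{ and }\Gamma\text{ reads }y\}.$$

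Clearly $v^\circ\le v$. (It is the lower semicontinuous envelope of $v$ in the topology generated by the regular closed sets; see [12].) If $v$ is shift-invariant, $u$ plays no role. Then $v^\circ(x)$ is the supremum, over automata reading a tail of $x$, of the worst reward on the sequences they read.

THEOREM 1. *There are finite memories $H_1,H_2,\dots$, updated from the outcomes alone and depending only on $C$, with the following property. Let $\Delta_n$ be the nonrandomized policies whose action is a function of the state and the content of $H_n$. Then, for every reward $v$ and every problem,*

$$\sup_n\sup_{\delta\in\Delta_n}E_\delta(v)\ \ge\ \sup_\pi E_\pi(v^\circ).$$

PROOF. List the automata as $\Gamma_1,\Gamma_2,\dots$, with $\Gamma_1$ reading everything. After $k$ outcomes, let $H_n$ record the first $\min(k,n)$ of them. For each $t\le\min(k,n)$ and $i\le n$, let it also record the end set of $x_{t+1}\cdots x_k$ in $\Gamma_i$. The record $h_k$ has finitely many possible values. Write $hc$ for the update of $h$ by $c$.

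Put $g(h_k)=\sup v$ if $k<n$. Otherwise let $g(h_k)$ be the largest $\alpha(x_1\cdots x_t,\Gamma_i)$ among the pairs $(t,i)$ with nonempty end set. As $k\to\infty$, $g(h_k)$ decreases to a limit $v_n(x)$. This limit is the same maximum, taken over the pairs for which $\Gamma_i$ reads $x_{t+1}x_{t+2}\cdots$. Hence $v_n\uparrow v^\circ$, and $v^\circ$ is Borel.

We now argue as in negative dynamic programming [13]. Let $U_0(s,h)=g(h)$ and

$$U_{k+1}(s,h)=\max_a\sum_{c,s'}q(c,s'\mid s,a)\,U_k(s',hc).$$

The $U_k$ decrease to a limit $U$. Since the action sets are finite, $U$ is a fixed point of this recursion. Let $\delta\in\Delta_n$ choose maximizing actions for $U$. With $U$ and $U_k$ evaluated at the initial state and record, we have $E_\delta g(h_k)\ge U$, and $E_\pi g(h_k)\le U_k$ for every $\pi$. Letting $k\to\infty$ gives $E_\delta(v)\ge E_\delta(v_n)\ge E_\pi(v_n)$. Now let $n\to\infty$. □

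Every lower semicontinuous reward, and in particular every discounted reward, satisfies $v=v^\circ$, as one sees by using $\Gamma_1$. For shift-invariant rewards the equality is also necessary.

Say that a word *recurs* in $x$ if it occurs infinitely often as a block of consecutive letters. Call $x$ *recurrent* if all its initial segments recur in it.

THEOREM 2. *Let $v$ be a shift-invariant reward. Then*

$$\tfrac13\sup_x\,[v(x)-v^\circ(x)]\ \le\ L_1\ \le\ L_0\ \le\ \sup_x\,[v(x)-v^\circ(x)].\tag{1}$$

*In particular, finite memory suffices for $v$ if and only if $v=v^\circ$. Moreover, $v(x)-v^\circ(x)\le 2L_2$ for every recurrent $x$.*

PROOF. The last inequality in (1) follows from Theorem 1. For the first we use problems with a distinguished absorbing state, called *ruin*. Say that $x$ *forces* a set $Z$ of sequences *on $F_j$* if, for every $\eta>0$, there is a problem in which

(i) some policy, with probability at least $1-\eta$, escapes ruin and produces a tail of $x$;

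(ii) every policy in $F_j$, with probability one, either is ruined or produces a sequence in $Z$.

If $x$ forces a nonempty set $Z$ on $F_j$, then

$$\sup_{z\in Z}v(z)\ \ge\ v(x)-L_j.\tag{2}$$

To see this, replace ruin by a chain of states which spells out a fixed member of $Z$. By shift invariance, no policy in $F_j$ earns more than $\sup_Zv$, while some policy earns at least $v(x)-\eta(\sup v-\inf v)$.

We shall apply (2) three times, using Lemmas 1, 3 and 4 below. Lemma 2 is the combinatorial part of Lemma 3. None of the lemmas involves $v$.

LEMMA 1. *Every $x$ forces on $F_1$ the set of sequences $x'$ with the following property. There are words $w_1,w_2,\dots$, each recurring in $x'$, such that any automaton which reads $w_n$ for infinitely many $n$ reads a tail of $x$.*

PROOF. Let $\Lambda_1,\Lambda_2,\dots$ list the automata which read no tail of $x$. It is enough to find a recurring word $w_n$ read by none of $\Lambda_1,\dots,\Lambda_n$.

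Let $n(1),n(2),\dots$ take each positive integer value infinitely often. The problem runs in stages $t=1,2,\dots$. The actions are the letters. In stage $t$ an action leads to ruin with probability $\kappa_t\in(0,\frac12]$, and otherwise produces its letter. The state records $t$ and the end sets, in $\Lambda_1,\dots,\Lambda_{n(t)}$, of the word produced so far in the stage. The stage ends when all these sets are empty.

The policy which spells out $x$ ends each stage in a fixed finite number of steps. We can therefore choose the $\kappa_t$ so that (i) holds.

Take a policy with memory $M$ whose positive probabilities are at least $\beta$. Unless ruined, it almost surely completes every stage. Fix $n$, and let $D$ bound the number of states in a stage with $n(t)=n$. Condition on the history at the start of such a stage. If completion has positive probability, a shortest completing path repeats no pair of state and memory value. It has at most $MD$ steps and probability at least $(\beta^2/2)^{MD}$.

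By the conditional Borel–Cantelli lemma, almost surely in the absence of ruin, infinitely many of these stages take at most $MD$ steps. Some one word completes infinitely many of them. Take it as $w_n$. □

LEMMA 2. *For each $M$ there is a number $R$, depending only on $M$ and $C$, with the following property. Let $\ell\ge3$ be odd, and let $B_1,\dots,B_\ell$ be two-letter words. For $i<\ell$ let $E_i\subset\{1,\dots,M\}$, and for each $m\le M$ let $\to_m$ be a relation on $\{1,\dots,\ell-1\}$. Assume:*

(∗) *In every list $i_1,\dots,i_{M+1}$ of distinct indices whose sets $E_i$ all contain $m$, there are places $p'<p$ with $i_p\to_m i_{p'}$.*

*Write $i\Rightarrow j$ if $i=j$, or if $i\to_mj$ for every $m\in E_i$. Let $J=\{1,3,\dots,\ell-2\}$. Then there is a map $d:J\to J$ with fewer than $R$ values such that, for all $i\in J$,*

$$i\Rightarrow d(i),\qquad B_{d(i)+1}=B_{i+1},\qquad d(i)+1\Rightarrow i+1.\tag{3}$$

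PROOF. Call $i,j\in J$ *similar* if $B_{i+1}=B_{j+1}$ and the relation $\Rightarrow$ holds in both directions between $i$ and $j$, and in both directions between $i+1$ and $j+1$. Similarity is reflexive and symmetric. We show that, for suitable $R$, any $R$ elements of $J$ include two distinct similar ones.

Color each $i\in J$ by $(E_i,E_{i+1},B_{i+1})$. Color each pair $i<j$ by the truth values, for all $m$, of

$$i\to_mj,\qquad j\to_mi,\qquad i+1\to_mj+1,\qquad j+1\to_mi+1.$$

The numbers of colors depend only on $M$ and $C$. By Ramsey's theorem there is an $R$ such that any $R$ elements include $M+1$ of one color, all of whose pairs have one color.

Let $m$ belong to their common set $E_i$. Apply (∗) to these elements in increasing order, and again in decreasing order. Each direction of $\to_m$ then holds for some pair, and hence for all pairs. The same argument applies to the successors $i+1$, with $m\in E_{i+1}$. Thus any two of the $M+1$ elements are similar.

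Now take a maximal subset of $J$ with no two distinct similar elements. It has fewer than $R$ members, and every $i\in J$ is similar to one of them. Call that member $d(i)$. □

The next lemma is the main step. Its junctions adapt a device of Mayr and Munday [8], in which a controller must copy a chance move and the rarer branches carry the greater risk. Here the junctions cut and splice a given word. They come in many orders of rarity, so that a policy cannot protect itself by remembering that something rare has already happened.

LEMMA 3. *Let $w_1,w_2,\dots$ be words which recur in $x$. Then $x$ forces on $F_2$ the set of sequences $x'$ with the following property. Some automaton $\Gamma$ reads $w_n$ for infinitely many $n$, and every finite word read by $\Gamma$ recurs in $x'$. For policies with memory $M$, $\Gamma$ can be taken from a finite family $\mathscr A_M$ depending only on $M$ and $C$.*

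PROOF. *The problem.* It runs in stages $n=1,2,\dots$. Since $C$ is finite, $w_n$ can be extended to a word $B_1\cdots B_\ell$ which recurs in $x$, where the $B_i$ have two letters, $\ell\ge3$ is odd, and $w_n$ occurs within $B_2\cdots B_\ell$. Stage $n$ consists of $T$ successive rounds. Each round has its own copy of the following states.

- There is a *waiting state*, at which the round begins. Here one may produce any letter and stay, at a positive risk of ruin. Alternatively, one may produce the first letter of $B_1$ and go to state $1$.

- There are *states $1,\dots,\ell$*. State $i$ has one action, which produces the second letter of $B_i$. From $\ell$ the process goes to the next round. From $i<\ell$ it may enter a junction, as described next. If it does not, it goes to a state with one action, which produces the first letter of $B_{i+1}$ and leads to $i+1$.

- Put $K=n\ell$. For each $k=1,\dots,K$ and each nonempty list $i_1,\dots,i_r$ of distinct elements of $\{1,\dots,\ell-1\}$, there is a *junction of order $k$*. It is entered from state $i_p$ with probability $\theta_k^{\,p}$. Its actions are $p'=1,\dots,r$. Action $p'$ leads to ruin with probability $\rho\,\theta_k^{-p'}$. Otherwise it produces the first letter of $B_{i_{p'}+1}$ and leads to state $i_{p'}+1$.

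The constants of stage $n$ are chosen in the following order. Let $Q$ be the number of pairs consisting of a junction of one round and a place in its list. Put $\theta_0=1/(2Q)$, and write

$$\gamma_k=\theta_k^{\,\ell}/(2n^2\ell).$$

For $k=1,\dots,K$ choose $0<\theta_k\le\theta_{k-1}$ so small that

$$\frac{\gamma_{k-1}^{K}}{n\ell\,\theta_k}\ \ge\ \frac{n2^nQ}{\eta}.\tag{4}$$

Put $\sigma=\gamma_K^{K+2n}$ and $\rho=\eta2^{-n}/(QT)$. Finally, take $T$ so large that

$$\sigma T\ge n^2,\qquad \rho\,\theta_K^{-\ell}\le\tfrac12.\tag{5}$$

The chance of entering some junction from state $i$ is then at most $\frac12$, and so is each risk at a junction. None of these choices depends on a memory size.

*Verification of* (i). Consider the policy which spells out $x$ in each waiting state until the next occurrence of $B_1\cdots B_\ell$ begins, and which takes action $p$ at a junction entered from $i_p$. Unless ruined, it produces $x$. Its risk at junctions is at most $Q\rho$ per round, and hence at most $\sum_n\eta2^{-n}=\eta$ in all. Its waiting times are fixed numbers, so the waiting risks can be chosen to total at most $\eta$. This gives (i) with $2\eta$ in place of $\eta$, which is enough.

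*One round under a finite-memory policy.* Fix a policy with memory $M$, and let $n\ge M$. In each distribution defining the policy, mark one most probable value. A marked memory value has probability at least $1/n$, and a marked action at a junction has probability at least $1/\ell$.

A *node* is a pair $(i,m)$ of a state $i\in\{1,\dots,\ell\}$ and a memory value. A *move* is a passage from one node to the next, in two transitions and without ruin, in which the policy makes only marked choices. Its order is that of the junction used, or $0$ if none is used. Each move of order at most $k$ has probability at least $\gamma_k$.

Condition on the history up to the arrival at state $1$ of the round. Let $N_k$ be the set of nodes reachable from the current node by moves of order at most $k$. There are at most $K$ nodes, so each member of $N_k$ is reachable in fewer than $K$ such moves. The nonempty sets $N_0\subset\cdots\subset N_K$ cannot all be different. Let $k\ge1$ be least with $N_{k-1}=N_k$, and call this set $N$. It has three properties:

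- It is closed under moves of order at most $k$.
- Each of its nodes is reached with probability at least $\gamma_{k-1}^K$.
- It contains a node at every state $1,\dots,\ell$, because $N_0$ does.

Call the round *reckless* if there are a junction of order $k$, with list $i_1,\dots,i_r$, and a node $(i_p,m)\in N$ from which the move through this junction uses an action $p'>p$. By (4), the conditional probability of ruin in a reckless round is at least

$$\gamma_{k-1}^K\cdot\theta_k^{\,p}\cdot\frac1{n\ell}\cdot\rho\,\theta_k^{-p'}\ \ge\ \frac{\rho\,\gamma_{k-1}^K}{n\ell\,\theta_k}\ \ge\ \frac nT.\tag{6}$$

Suppose now that the round is not reckless. Put $E_i=\{m:(i,m)\in N\}$. Write $i\to_mj$ if $(i,m)\in N$ and some move of order $k$ leads from $(i,m)$ to state $j+1$.

To check (∗), take a list as in that condition, and the junction of order $k$ with this list. The $M+1$ nodes $(i_p,m)$ enter the junction with at most $M$ different marked memory values. Hence two places $p_1<p_2$ lead to the same marked action $p'$. Since the round is not reckless, $p'\le p_1<p_2$. Thus $i_{p_2}\to_mi_{p'}$, as required.

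Let $d$ be given by Lemma 2, and let $d(\ell)$ be a new symbol. Form a graph $\Gamma$ on the values of $d$ by drawing, for each $j\in J$, an edge

$$d(j)\longrightarrow d(j+2)\quad\text{with label }B_{j+1}B_{j+2}.$$

Identify edges with the same ends and label. After renaming its at most $R$ vertices, $\Gamma$ belongs to a finite family $\mathscr A_M$ depending only on $M$ and $C$. We *assign* $\Gamma$ to the round. Subdividing each edge into four makes $\Gamma$ an automaton. It reads $B_2\cdots B_\ell$, and hence $w_n$.

We claim that moves within $N$ can follow any path of $\Gamma$. Suppose the process is at a node of $N$ at state $i\in J$, and the next edge arises from an index $j$ with $d(j)=d(i)$. By (3), $i\Rightarrow d(i)$, so one move leads to a node of $N$ at state $d(i)+1=d(j)+1$. Again by (3), $d(j)+1\Rightarrow j+1$, so a second move leads to a node of $N$ at state $j+2$. (When the two sides of $\Rightarrow$ are equal, use a move of order $0$.) The two blocks entered are $B_{d(j)+1}=B_{j+1}$ and $B_{j+2}$. They form the label of the edge, and the claim follows by induction.

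A suitable starting node is reachable in fewer than $K$ moves. Therefore *the label of any given path of $\Gamma$ with at most $n$ of the four-letter edges is produced during the round with conditional probability at least $\sigma$.*

*Verification of* (ii). Waiting forever leads almost surely to ruin. From any state $i$, the round ends without further junctions with probability at least $2^{-\ell}$. Thus, in the absence of ruin, every stage is almost surely completed.

Whether a round is reckless, and which graph is assigned to it, are known on arrival at its state $1$. By (6) and successive conditioning, the probability that stage $n$ is completed with at least $T/2$ reckless rounds is at most

$$(1-n/T)^{T/2}\le e^{-n/2}.$$

Let $A$ be the size of $\mathscr A_M$. If fewer than $T/2$ rounds are reckless, some $\Gamma$ is assigned to at least $T/(2A)$ rounds. Consider the event that some $\Gamma$ is assigned this often, but the label of one of its paths with at most $n$ edges is never produced in the stage. By successive conditioning and (5), its probability is at most

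$$A\,n|C|^{4n}(1-\sigma)^{T/(2A)}\ \le\ A\,n|C|^{4n}e^{-n^2/(2A)}.$$

Both bounds are summable in $n$. Hence, almost surely in the absence of ruin, for every large $n$ there is a $\Gamma\in\mathscr A_M$ which reads $w_n$ and whose path labels with at most $n$ edges are all produced in stage $n$. One $\Gamma$ serves for infinitely many $n$. Every finite word which it reads then recurs in the sequence produced. □

The last lemma uses a ladder of the kind familiar from [6].

LEMMA 4. *If every initial segment of $y$ recurs in $x$, then $x$ forces on $F_2$ the set of sequences which have $y$ as a tail.*

PROOF. Let $y[k]$ be the first $k$ letters of $y$. Write $x=z_0\,y[1]\,z_1\,y[2]\,z_2\cdots$, with each $z_k$ a nonempty word. Take states $0,1,2,\dots$, and start at $0$. At state $k$ one may *climb*, producing $y_{k+1}$ and going to $k+1$. At $k\ge1$ one may instead *return*. This leads to ruin with probability $\eta2^{-k}$, and otherwise spells out $z_k$ through auxiliary states and leads to $0$. Returning from $1$, then from $2$, and so on, gives (i).

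Take a policy in $F_2$ and a memory value $m$. Started from $(0,m)$, either the policy almost surely never returns, or it has a positive probability of ruin before its next visit to $0$. Since there are finitely many values $m$, state $0$ is almost surely visited only finitely often. In the absence of ruin the process ends by climbing forever, and so produces $y$. □

We can now finish the proof of the theorem. The sets in Lemmas 1 and 3 are nonempty, since they contain every sequence in which all words recur. Fix $x$ and $\varepsilon>0$.

By Lemma 1 and (2), there are $x'$ and words $w_n$ as in that lemma, with $v(x')\ge v(x)-L_1-\varepsilon$. Apply Lemma 3 to $x'$ and these words. By (2) we obtain $x''$ with $v(x'')\ge v(x')-L_2-\varepsilon$, together with an automaton $\Gamma$ which reads $w_n$ for infinitely many $n$ and whose finite words all recur in $x''$. By the choice of the $w_n$, $\Gamma$ reads a tail of $x$. By Lemma 4 and (2), every infinite sequence $y$ read by $\Gamma$ satisfies $v(y)\ge v(x'')-L_2$. Hence

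$$v^\circ(x)\ \ge\ v(x)-L_1-2L_2-2\varepsilon.$$

Since $L_2\le L_1$, (1) follows.

If $x$ is recurrent, omit Lemma 1, and take $x'=x$ and $w_n=x_1\cdots x_n$. An automaton reading infinitely many of these words reads $x$. Thus $v^\circ(x)\ge v(x)-2L_2$. □

Every action in these constructions has finitely many possible successors. Theorem 2 therefore remains true if only such problems are admitted.

COROLLARY 1. *If $v$ is shift-invariant and $L_1=0$, then in every problem*

$$\sup_n\sup_{\delta\in\Delta_n}E_\delta(v)=\sup_\pi E_\pi(v).$$

PROOF. Theorem 2 gives $v=v^\circ$. Apply Theorem 1. □

Thus, whenever memories designed separately for each problem always suffice, so does the countable list $H_1,H_2,\dots$, whose members never read the state.

For an automaton $\Gamma$, let $W_\Gamma$ be the set of sequences of which $\Gamma$ reads a tail.

COROLLARY 2. *Let $v$ be the indicator of a shift-invariant Borel set $W$. If $W$ is a union of sets $W_\Gamma$, finite memory suffices. Otherwise, for every $\eta>0$, there is a problem in which some policy gives $W$ probability at least $1-\eta$ and every policy in $F_1$ gives it probability zero. The same holds for $F_2$ if some recurrent $x\in W$ lies in no $W_\Gamma\subset W$.*

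PROOF. Here $v^\circ$ is the indicator of the union of the sets $W_\Gamma\subset W$, which gives the first assertion. Suppose $x\in W$ and $v^\circ(x)=0$. It is enough to find a member of $W$ which forces a nonempty set disjoint from $W$, for we can then let ruin lead to a sequence in that set.

If the set in Lemma 1 misses $W$, we are done. Otherwise choose $x'\in W$ in it, with its words $w_n$. If the set which $x'$ forces by Lemma 3 misses $W$, we are done. Otherwise choose $x''\in W$ in that set, with its automaton $\Gamma$. Since $\Gamma$ reads a tail of $x$, it also reads some $y\notin W$. Apply Lemma 4 to $x''$ and $y$. For recurrent $x$, omit the first step as before. □

Each $W_\Gamma$ is an $F_\sigma$ set, and there are countably many automata. So finite memory fails in this extreme way for every shift-invariant Borel event which is not $F_\sigma$.

The following examples show that the memory size must be allowed to vary, and that the action sets must be finite.

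EXAMPLE 1. Let $C=\{a,b\}$, and let $W$ be the event that the runs of $b$ have bounded length. It is a union of sets $W_\Gamma$, so finite memory suffices. Given $M$, let $k$ exceed the number of vertices, after subdivision, of every automaton in $\mathscr A_M$. Apply Lemma 3 with $x=ab^kab^k\cdots$ and $w_n=b^k$, and let ruin lead to $bbb\cdots$. A member of $\mathscr A_M$ which reads $b^k$ has a cycle of $b$'s, and so reads arbitrarily long runs. In this problem $W$ can be made nearly certain, but every policy with memory $M$ gives it probability zero.

EXAMPLE 2. Allow denumerably many actions, and let $v$ be shift-invariant with $v(x)>v(z)$. Take one state with actions $(c,k)$. Action $(c,k)$ leads with probability $\eta2^{-k}$ to a chain spelling out $z$, and otherwise produces $c$ and stays. (Compare Example 3.9.2 of [5].) Playing $(x_t,t)$ at time $t$ earns nearly $v(x)$. Every policy in $F_2$ runs a risk bounded away from zero at each step, and earns $v(z)$. With denumerable action sets, therefore, finite memory suffices for no nonconstant shift-invariant reward.

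**3. Applications.** Action sets are again finite. In a and b, each outcome $c\in C$ carries a real payment $r(c)$.

a. *Average reward.* Let $v(x)=\liminf_t t^{-1}\sum_{i\le t}r(x_i)$. Then

$$v^\circ(x)=\sup_k\ \liminf_{t\to\infty}\ \frac1k\sum_{i=t+1}^{t+k}r(x_i).\tag{7}$$

For one inequality, fix $k$ and let $\alpha$ be the inner lower limit. An automaton can keep the last $k-1$ letters and admit only windows of length $k$ with mean at least $\alpha$. Since window means take finitely many values, it reads a tail of $x$. Every sequence it reads has $v\ge\alpha$.

Conversely, suppose $v\ge\alpha$ on all sequences read by $\Gamma$. Then every cycle of $\Gamma$ has mean at least $\alpha$. Removing cycles shows that every path of length $k$ has total payment at least $k\alpha$ minus a constant. This proves (7).

Unless $r$ is constant, $v\ne v^\circ$: insert long runs of the worst letter, with density zero, into a sequence of the best letter. Failures of finite memory for average reward are known (see [8]). Theorem 2 also identifies what can be retained. The operation $v\mapsto v^\circ$ is monotone. It is idempotent, because $v^\circ\ge\alpha(u,\Gamma)$ on every $uy$ with $y$ read by $\Gamma$. Hence (7), which is Marinacci's criterion of complete patience [7], is the largest shift-invariant reward below the average for which finite memory suffices.

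b. *Bounded drawdown.* Let $W$ be the event that the decline of the cumulative payment from its running maximum stays bounded. Then *finite memory suffices if and only if the nonzero payments all have one sign, or are all integer multiples of one number.* In all other cases even unrestricted randomization fails.

If $r\ge0$, then $W$ contains every sequence. If $r\le0$, then $W$ says that the payments are eventually zero, and a one-vertex automaton applies. If the payments are commensurable, an automaton can track the decline up to any given bound.

In the remaining case there are payments $a>0$ and $-b<0$ with $a/b$ irrational. Start a total at $0$. Add $a$ whenever the total is less than $b$, and subtract $b$ otherwise. This is an irrational rotation of $[0,a+b)$. The resulting sequence $x$ lies in $W$. It is recurrent, because the orbit returns arbitrarily close to $0$ from the right.

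Suppose $x\in W_\Gamma\subset W$. Every cycle of $\Gamma$ has nonnegative total payment. A cycle using only our two letters cannot have total zero, so its total is positive. Removing simple cycles from a path which reads a tail of $x$ now shows that the cumulative payment along $x$ tends to infinity. This contradicts its boundedness, and Corollary 2 applies with $F_2$.

c. *Several criteria at once.* Suppose finite memory suffices for each of the shift-invariant rewards $v_1,\dots,v_k$. Then it suffices for $\Phi(v_1,\dots,v_k)$ whenever $\Phi$ is continuous and nondecreasing in each variable. This includes sums, minima, and intersections of events.

Indeed, given $x$ and $\varepsilon$, Theorem 2 supplies automata which read tails of $x$ and guarantee $v_i\ge v_i(x)-\varepsilon$. Their product reads a tail of $x$ and guarantees all $k$ bounds. So the combined reward $v$ satisfies $v=v^\circ$, and Theorem 1 applies. The conclusion holds even though the policies which are good for the separate criteria may conflict.
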